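# Can We Decide Which Belief Statistics Can Be Asked for without Distortion?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who pays for beliefs about a subject's own choice may change that choice. Recent work characterizes the questions that avoid this distortion, for special tasks or under a robustness requirement. We show that the general problem has no algorithmic characterization. With bounded payments and exact, strict incentives at every belief, no algorithm decides whether three questions are incentivizable in a finite task with ten states and rational data. With four questions and twelve states, neither the incentivizable instances nor the others can be listed by an algorithm. The least number of supplemental questions needed to elicit a single statistic is also uncomputable. In contrast, robust incentivizability is decidable for any number of questions, in every finite task in which each action is uniquely optimal at some belief. The decidability of incentivizability with one or two questions remains open.

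## 1. Introduction

Many experiments ask a subject to act and then to report beliefs about the consequences of his action, such as the chance that his answer is right. Paying for accurate reports can change the action, because some actions have more predictable consequences than others. Pęski and Stewart (2025, henceforth PS25) call a question *incentivizable* if some payment rule makes the truthful report strictly optimal and leaves the optimal actions unchanged. They characterize the incentivizable single questions in three classes of tasks. Chen, Wang, and Zhang (2026, henceforth CWZ) allow several questions. They show that any statistic becomes incentivizable once enough supplemental questions are added. They also characterize a robust form of incentivizability, under conditions on the task's adjacency graph.

Two problems remain. Which profiles of questions are incentivizable in an arbitrary task? And how many supplemental questions does a given statistic need? This paper shows that neither problem has an algorithmic solution. We use the model of CWZ: states and actions are finite, payments are bounded, and incentives must be exact at every belief.

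Our first main result is that incentivizability is undecidable with three questions and ten states (Theorem 1). With four questions and an unrestricted number of states, it is undecidable even if the task is simply to rank the states by likelihood. Moreover, incentivizability does not always have a finite certificate. Every checkable sufficient condition therefore misses some incentivizable profile.

One might still hope for a complete list of obstructions, such as inconsistent cycles. Our second result rules this out with four questions and twelve states: the failure of incentivizability does not always have a finite certificate either (Theorem 2).

Next, we let the experimenter choose the supplemental questions herself. It is undecidable whether two of them suffice to elicit a given statistic, so the shortest nondistortionary questionnaire cannot be computed (Theorem 3). Finally, we show that robustness removes the difficulty. The potential equation of CWZ characterizes robust incentivizability without their assumptions on the graph, and it can be decided (Theorem 4).

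The argument starts from the cycles studied by CWZ. Where a subject is indifferent between two actions, the scoring rules used after them must have matching curvature. Following such indifferences around a cycle links a scoring rule at one report to the same rule at another report. Without robustness the two reports can differ, and the link may apply to only some reports. Repeated cycles then form a dynamical system. We show that any finite system of invertible rational affine maps between polytopes can be built into an elicitation problem.

The main obstacle is to make such a system compute while keeping incentives strict. The usual simulations of machines by affine maps store data in digits. They contain contracting loops, which destroy strict incentives whether or not the machine halts. We store each counter in an irrational rotation, which preserves the curvature of a logarithmic score. A third question sets the precision with which the counters are read.

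Section 2 gives the model and the main results. Section 3 builds elicitation problems from affine maps. Section 4 proves Theorems 1 and 2. Section 5 treats supplemental questions and robustness, and Section 6 discusses related work.

## 2. Belief Elicitation Problem

A *task* $(\Theta,A,u)$ has finite sets of states and actions and payoff vectors $u(a)\in\mathbb R^\Theta$. Let $\Delta$ be the simplex of beliefs, and write
$$u_a(p)=\mathbb E_p u(a),\qquad U=\max_a u_a,\qquad P_a=\{p\in\Delta:u_a(p)=U(p)\}.$$
As in PS25, we assume throughout that each action is uniquely optimal at some belief. Each $P_a$ is then a full-dimensional polytope.

A *profile of $m$ questions* assigns a matrix $X(a)\in\mathbb R^{m\times\Theta}$ to each action. After choosing $a$, the subject is asked for $X_a(p)=\mathbb E_pX(a)\in\mathbb R^m$. The profile is *incentivizable* if there is $V:\mathbb R^m\times A\times\Theta\to[0,1]$ such that
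$$\arg\max_{(r,a)}\mathbb E_pV(r,a,\theta)=\{(X_a(p),a):p\in P_a\}\qquad\text{for all }p\in\Delta .$$
Following CWZ, a single question $Y$ is *$m$-incentivizable* if it is the first row of an incentivizable profile of $m$ questions. Their counterfactual scoring rule shows that some $m$ always works.

### 2.1 Main Results

An *instance* is a task together with a profile, all entries being rational. A set of instances is *enumerable* if an algorithm lists its members. Equivalently, membership always has a finite certificate that an algorithm can check. A set is decidable exactly when both it and its complement are enumerable.

In the *ranking task* on $\Theta$, the actions are the bijections $a:\Theta\to\{1,\dots,|\Theta|\}$, and $u(a,\theta)=a(\theta)$. The subject does best by ordering the states by their probabilities.

**Theorem 1.**

*(a) For each $m\ge3$, the incentivizable instances with $m$ questions and $2m+4$ states are not enumerable. In particular, incentivizability is undecidable with three questions and ten states.*

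*(b) The incentivizable instances with four questions and a ranking task, on any number of states, are not enumerable.*

**Theorem 2.** *The instances with four questions and twelve states that fail to be incentivizable are not enumerable.*

**Theorem 3.** *For each $m\ge3$, no algorithm decides whether a rational question $Y$ is $m$-incentivizable in a rational task, even with $m(m+2)(2m+4)$ states. Hence the least $m$ for which $Y$ is $m$-incentivizable is not computable from the task and $Y$.*

### 2.2 Value Functions

**Definition 1.** Let $\pi$ be an affine map on a polytope $P$. A function $F$ is *$\pi$-convex on $P$* if $F=g\circ\pi+\ell$ there, with $\ell$ affine and $g$ Lipschitz and strictly convex on $\pi(P)$.

This property depends only on the fibers (level sets) of $\pi$. The next lemma applies Savage's (1971) description of scoring rules to each $P_a$. Its proof is in Appendix A.

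**Lemma 1.**

*(a) $X$ is incentivizable if and only if some $F:\Delta\to\mathbb R$ is $X_a$-convex on $P_a$ for every $a$.*

*(b) Let finitely many hyperplanes $\{h_i=0\}$ cut a polytope into closed cells. If $F$ is Lipschitz and strictly convex on each cell, then $F+M\sum_i|h_i|$ is strictly convex for large $M$.*

The function in (a) is affine on a segment in $P_a$ exactly when $X_a$ is constant on that segment. So $X_a$ and $X_b$ have the same fibers on $P_a\cap P_b$.

Call $a$ and $b$ *adjacent* if they are the only optimal actions at some belief. Since $u_a-u_b$ takes both signs on $\Delta$, the set $P_a\cap P_b$ then contains an open part of the hyperplane $\{u_a=u_b\}$. We recover the adjacency lemma of PS25 and CWZ: if $X$ is incentivizable and $a,b$ are adjacent, then
$$\text{each row of }X(b)\text{ lies in the span of }\mathbf 1,\ u(b)-u(a),\text{ and the rows of }X(a).\tag{1}$$

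## 3. Link Systems

### 3.1 Realization

A function is *piecewise affine* if its domain is a finite union of polytopes on each of which it is affine.

**Definition 2 (Link system).** A *$d$-dimensional link system* has finitely many charts and links. A *chart* is a full-dimensional rational polytope $K_q\subset\mathbb R^d$. A *link* from $q$ to $q'$ consists of a full-dimensional rational polytope $D\subseteq K_q$ and an invertible rational affine map $\phi$ with $\phi(D)\subseteq K_{q'}$.

A family of Lipschitz, strictly convex functions $f_q:K_q\to\mathbb R$ is an *exact solution* if $f_{q'}\circ\phi-f_q$ is affine on $D$ for every link. It is a *weak solution* if these differences are piecewise affine.

A chart represents a set of reports, and $f_q$ represents the value of the scoring rule used on it.

**Proposition 1.** *Let $d\ge2$. An algorithm turns any $d$-dimensional link system into*

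*(a) an instance with $d$ questions and $2d+4$ states, and*

*(b) an instance with $d+1$ questions and a ranking task,*

*such that, for each of the two instances,*
$$\text{an exact solution exists}\ \Rightarrow\ X\text{ is incentivizable}\ \Rightarrow\ \text{a weak solution exists}.$$
*In (a), the second implication also holds with $X$ replaced by any profile $X'$ such that $X'_a$ and $X_a$ have the same fibers whenever $\dim X_a(\Delta)=d$.*

### 3.2 Examples

Two one-dimensional examples drive the later proofs.

**Example 1 (A contraction).** Let $0<\lambda<1$. No continuous, strictly convex $k$ on $[0,b]$ has $k(\lambda y)-k(y)$ piecewise affine. Otherwise this difference is affine near zero, so
$$J(y)=k(0)-2k(y/2)+k(y)$$
satisfies $J(\lambda y)=J(y)$ for small $y>0$. Iterating and using continuity gives $J(y)=0$, contrary to strict convexity.

**Example 2 (A rotation).** Take the chart $[1,3]$, with links $x\mapsto2x$ on $[1,3/2]$ and $x\mapsto2x/3$ on $[3/2,3]$. In the coordinate $\log x$, the links rotate a circle of length $\log3$ by $\log2$. The rotation is irrational, and $-\log x$ is an exact solution.

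The second derivative of a Lipschitz convex function on an interval is a finite measure. We call its nonatomic part the *curvature*. Its mass is at most twice the Lipschitz constant. If $s>0$ and $\tilde k(sy+b)-k(y)$ is piecewise affine, then
$$\text{curvature of }\tilde k\text{ on }sI+b\;=\;s^{-1}\cdot\text{curvature of }k\text{ on }I.\tag{2}$$

**Lemma 2.** *Every weak solution $k$ of Example 2 has curvature $c\,dx/x^2$ for some $c>0$.*

*Proof.* View $\nu=x\,k''(dx)$ as a finite measure on the circle. The link equations say that $\nu$ and its rotation differ by finitely many atoms. So the mass of an atom is preserved by the rotation, except at finitely many points. Orbits are infinite and $\nu$ is finite, so each atom lies on an orbit segment between two exceptional points. Thus $\nu$ has finitely many atoms.

Strict convexity gives $\nu$ full support, so its nonatomic part is nonzero. That part is invariant under an irrational rotation, and is therefore a positive multiple of the uniform measure $dx/x$. ∎

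### 3.3 Proof of Proposition 1: From Links to Tasks

**Step 1: A complex that carries the links.** Triangulate each chart so that the domains and images of links in it are subcomplexes. For each link, take a *band* $D\times[0,3]$. Give its bottom end the triangulation of $D$, and its top end the triangulation pulled back from $\phi(D)$.

Extend these triangulations to the band, with the slices at heights $1$ and $2$ as subcomplexes. To do so, cone each remaining face of the three prisms from a rational interior point, in order of dimension.

Glue $(y,0)$ to $y\in K_q$ and $(y,3)$ to $\phi(y)\in K_{q'}$. No vertex of a band is adjacent to both of its ends, so the result is a simplicial complex $Z_0$. Its dimension is at most $d+1$.

Call the full-dimensional simplices of the charts and bands *basic*. On a basic simplex $\sigma$, define $\pi_\sigma(y)=y$ in a chart and $\pi_\sigma(y,t)=y$ in a band.

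Suppose $(f_q)$ is an exact solution. Define $F$ on $Z_0$ by $F=f_q$ on each chart and $F(y,t)=f_q(y)+\ell(y,t)$ on each band. Here $\ell$ is affine on each simplex, equals $f_{q'}(\phi(y))-f_q(y)$ at vertices of the top end, and is zero at the other vertices. Exactness makes the definitions agree on both ends. The function $F$ is $\pi_\sigma$-convex on each basic simplex.

**Step 2: Cones.** Write a point of the cone over a simplex as $(1-s)\ast+\,sw$, where $\ast$ is the apex, $w$ is in the simplex, and $s\in[0,1]$. Define
$$\pi^c=(s,\ s\pi(w)),\qquad F^c=sF(w)+s(s-1).$$
The map $\pi^c$ is affine, and $F^c$ extends $F$.

If $F=g\circ\pi+\ell$ is $\pi$-convex, then $F^c$ is $\pi^c$-convex. Indeed, $s\ell(w)$ is affine on the cone. The function $(s,r)\mapsto sg(r/s)$ is convex and Lipschitz on the image of $\pi^c$, and strictly convex along segments with constant $s>0$. The term $s(s-1)$ gives strict convexity along all other segments.

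**Step 3: The instance in (b).** Let $\Theta$ be the vertex set of $Z_0$, so that $Z_0$ is a union of faces of $\Delta$. Let $b_S$ be the uniform belief on $S\subseteq\Theta$. In the ranking task, each $P_a$ is a simplex whose vertices are the $b_S$ for a maximal chain of nonempty sets $S$.

Put $\Phi(b_S)=b_S$ if $S$ spans a simplex of $Z_0$, and $\Phi(b_S)=\ast$ otherwise. Extend $\Phi$ affinely on each $P_a$. Then $\Phi$ is the identity on $Z_0$ and maps $P_a$ into the cone over some basic simplex $\sigma(a)$.

Let $X_a$ be the affine map that equals $\pi^c_{\sigma(a)}\circ\Phi$ on $P_a$. Given an exact solution, $F^c\circ\Phi$ satisfies Lemma 1(a), so $X$ is incentivizable.

**Step 4: The instance in (a).** To save a question, we cone over a graph only. Let $L\subset Z_0$ consist of a spanning tree of the edges of each chart, and a simple edge path across each band that meets the ends only at its endpoints.

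Charts, bands, and ends are convex. The corresponding parts of $L$ are trees, paths, and points. All are contractible, so $L\subset Z_0$ is a homotopy equivalence by the gluing theorem (Appendix B). Hence
$$Z=Z_0\cup\operatorname{Cone}(L)$$
is contractible.

On each triangle of $\operatorname{Cone}(L)$, Step 2 gives an affine map of rank at most $2\le d$. Replace it by a rational affine map $\pi_\sigma$ into $\mathbb R^d$ with the same fibers. An exact solution then gives a function $F$ on $Z$ that is $\pi_\sigma$-convex on every basic simplex and every cone triangle.

Now take $2d+4$ states. Place the vertices of $Z$ at rational points of $\Delta$, any $2d+4$ of which are affinely independent. Two simplices of $Z$ have at most $2d+4$ vertices together, so this embeds $Z$. Triangulate $\Delta$ rationally so that a subdivision of $Z$ is a subcomplex.

Since $Z$ is contractible, its identity map extends, simplex by simplex, to a continuous map $\Delta\to Z$. Relative simplicial approximation (Appendix B) gives such an extension $\Phi$ that is simplicial after finitely many barycentric subdivisions outside $Z$. An algorithm finds $\Phi$ by trying all vertex maps on successive subdivisions.

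Let $h_1,\dots,h_n$ be rational affine functions defining the facet hyperplanes of the full-dimensional simplices in the last subdivision. The actions are the sign vectors $a\in\{-1,1\}^n$ for which some belief has $a_ih_i>0$ for all $i$. Set $u_a=\sum_ia_ih_i$. Each action is uniquely optimal somewhere, and
$$P_a=\{p\in\Delta:a_ih_i(p)\ge0\text{ for all }i\}$$
lies in one simplex.

So $\Phi$ maps $P_a$ affinely into a basic simplex or cone triangle $\sigma(a)$. Let $X_a$ be the affine map that equals $\pi_{\sigma(a)}\circ\Phi$ on $P_a$. Given an exact solution, $F\circ\Phi$ satisfies Lemma 1(a).

**Step 5: Necessity.** In either instance, suppose $G$ is $X_a$-convex on each $P_a$. A basic simplex $\sigma$ is covered by the pieces $\sigma\cap P_a$ that have the same dimension as $\sigma$. Since $\Phi$ fixes such a piece, $\sigma$ is a face of $\sigma(a)$.

If $\sigma$ is in a chart, then $\sigma(a)$ is either $\sigma$ or a band simplex having $\sigma$ in its end. So $X_a$ is injective on the piece, and $G$ is strictly convex there. By Lemma 1(b), adding a piecewise affine function to $G|_{K_q}$ gives a Lipschitz, strictly convex $f_q$.

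If $\sigma$ is in a band, then $\sigma(a)=\sigma$, and the fibers of $X_a$ on the piece are the vertical segments. So $\partial G/\partial t$ is constant there. The band is thus divided into finitely many polytopes $R$ with constant vertical slopes $c_R$. For $y$ outside finitely many hyperplanes,
$$G(y,3)-G(y,0)=\sum_R c_R\cdot\operatorname{length}\{t:(y,t)\in R\}.$$
The right side is affine on each open cell of a finite hyperplane arrangement, and the left side is continuous. The difference is therefore piecewise affine, and $(f_q)$ is a weak solution.

In instance (a), every action used in this step has $\dim X_a(\Delta)=d$, and only the fibers of $X_a$ were used. This proves the last claim. ∎

## 4. Undecidability

### 4.1 Counter Programs

A *counter program* has a finite set $Q$ of labels and finitely many instructions. It defines an undirected graph on $Q\times\mathbb N^2$, where $\mathbb N$ includes zero. Each instruction names labels $q,q'$ and a counter $i\in\{1,2\}$, and is of one of two kinds.

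- A *zero test* joins $(q,n)$ to $(q',n)$ whenever $n_i=0$.
- An *increment* joins $(q,n)$ to $(q',n+e_i)$ for every $n$, where $e_i$ is the $i$th unit vector.

The next lemma follows from theorems of Minsky and Morita; see Appendix A.

**Lemma 3.** *Neither of the following sets is enumerable:*

*(a) the programs with labels $q_0,q_1$ for which $(q_0,0)$ and $(q_1,0)$ lie in different components;*

*(b) the programs with a label $q_0$ for which the component of $(q_0,0)$ is infinite.*

### 4.2 Storing Counters in Reports

Given a program, give each label $q$ a copy $K_q$ of the chart
$$K=[1,3]^2\times[0,1/10],\qquad\text{with points }y=(x_1,x_2,\varepsilon).$$
Each instruction gives links from $q$ to $q'$.

- A zero test on counter $i$ gives the identity map on $\{x_i\le1+\varepsilon\}$.
- An increment on counter $i$ gives two links, which multiply $x_i$ by $2$ and by $2/3$. Each is defined where the new value $x_i'$ satisfies $1+6\varepsilon\le x_i'\le3-6\varepsilon$.

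Code the integer $j$ by the unique number $\xi_j\in[1,3)$ of the form $2^j/3^k$. Then $\xi_0=1$ and $\xi_{j+1}\in\{2\xi_j,2\xi_j/3\}$. The codes are dense in $[1,3]$. The *code of $(q,n)$ at precision $\varepsilon$* is $(\xi_{n_1},\xi_{n_2},\varepsilon)\in K_q$.

**Lemma 4.** *Let $T\ge1$, and take an edge between vertices whose counters are at most $T$. A single link maps the code of one endpoint to the code of the other, for all $\varepsilon\in[0,2^{-T}/6]$.*

*Proof.* This is clear for zero tests. For $1\le j\le T$, both $\xi_j-1$ and $3-\xi_j$ are positive integer multiples of $3^{-k}$, and $3^{-k}\ge2^{-j}\ge6\varepsilon$. So the condition for an increment holds. ∎

A solution must be defined at all reports, including those that code nothing. We therefore decode every report as a random pair of counter values. The links act correctly on this pair, and its distribution depends smoothly on the report.

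**Lemma 5 (Decoding).** *There are smooth functions $\rho_n\ge0$, $n\in\mathbb N^2$, on $K\cap\{\varepsilon>0\}$ that sum to one and have the following properties.*

*(i) For each $\varepsilon_0>0$, only finitely many are nonzero on $\{\varepsilon\ge\varepsilon_0\}$.*

*(ii) If $x_i\le1+\varepsilon$, then $\rho_n(y)=0$ unless $n_i=0$.*

*(iii) If an increment link on counter $i$ maps $y$ to $y'$, then $\rho_{n+e_i}(y')=\rho_n(y)$ for all $n$, and $\rho_n(y')=0$ when $n_i=0$.*

*(iv) There is a constant $C$ such that, for every $S\subseteq\mathbb N^2$, the function $\rho_S=\sum_{n\in S}\rho_n$ satisfies $\|\nabla\rho_S\|\le C/\varepsilon$ and $\|\nabla^2\rho_S\|\le C/\varepsilon^2$.*

*Proof.* For an interval $I$ of positive length, let $N(I)$ be the least $j\ge0$ with
$$j\log2\in I+(\log3)\mathbb Z.$$
Since the rotation is irrational, $N(I)$ is bounded over all intervals of length at least a given positive number.

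Let $\alpha_1,\beta_1,\alpha_2,\beta_2$ be independent, with a fixed smooth density $\kappa$ supported in $[1,2]$. Put
$$I_i=[\log x_i-\varepsilon\alpha_i,\ \log x_i+\varepsilon\beta_i],\qquad \rho_n(y)=\Pr[(N(I_1),N(I_2))=n].$$
Each $I_i$ has length at least $2\varepsilon$, which gives (i). If $x_i\le1+\varepsilon$, then $0\in I_i$, which gives (ii).

For (iii), the condition on $x_i'$ implies $2\varepsilon<\log x_i'<\log3-2\varepsilon$. The new interval $I_i'$ therefore misses $(\log3)\mathbb Z$. Modulo $\log3$, it is $I_i$ shifted by $\log2$. Hence $N(I_i')=N(I_i)+1$ for every draw.

For (iv), integrate over the endpoints $t_i^-,t_i^+$ of the two intervals:
$$\rho_S(y)=\int\mathbf 1\Big\{\big(N([t_i^-,t_i^+])\big)_{i=1,2}\in S\Big\}\ \prod_{i=1}^2\frac1{\varepsilon^2}\,\kappa\Big(\frac{\log x_i-t_i^-}{\varepsilon}\Big)\,\kappa\Big(\frac{t_i^+-\log x_i}{\varepsilon}\Big)\,dt .$$
The indicator does not depend on $y$. The product is smooth in $y$, and its derivatives of order $k$ have $L^1(dt)$ norm $O(\varepsilon^{-k})$. Differentiating under the integral gives smoothness and (iv). ∎

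### 4.3 Proof of Theorem 1: A Hidden Contraction

By Lemma 5(iv), one constant $C'$ bounds the gradient and Hessian of $\varepsilon^2\rho_S$ for all $S$. Fix a rational $\lambda\in(0,1)$ with
$$\delta:=\lambda^{-2}-1\le\frac1{18C'}.$$
This choice does not depend on the program.

Given a program and labels $q_0,q_1$, take the system of Section 4.2 and add one link from $q_0$ to $q_1$:
$$(x_1,x_2,\varepsilon)\mapsto(x_1,x_2,\lambda\varepsilon)\qquad\text{on }\{x_1,x_2\le1+\lambda\varepsilon\}.\tag{3}$$

*If $(q_0,0)$ and $(q_1,0)$ are connected, there is no weak solution.* Suppose $(f_q)$ is one, and put $k_j(\varepsilon)=f_{q_j}(1,1,\varepsilon)$. Applying Lemma 4 along a connecting path shows that $k_1-k_0$ is piecewise affine near zero. By (3), so is $k_1(\lambda\varepsilon)-k_0(\varepsilon)$. Hence so is $k_0(\lambda\varepsilon)-k_0(\varepsilon)$, contrary to Example 1.

*If they are not connected, there is an exact solution.* Let $S(q)$ be the set of $n$ for which $(q,n)$ is connected to $(q_1,0)$. Define
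$$f_q(y)=-\log x_1-\log x_2+\varepsilon^2\big(1+\delta\rho_{S(q)}(y)\big),$$
extended continuously to $\varepsilon=0$. For $\varepsilon>0$, its gradient is bounded and its Hessian is at least $(1/9-\delta C')I\succeq I/18$. So $f_q$ is Lipschitz and strongly convex on all of $K$.

The endpoints of an edge lie in the same component. By Lemma 5(ii) and (iii), every instruction link therefore satisfies $\rho_{S(q')}(y')=\rho_{S(q)}(y)$. The logarithms change by a constant, so $f_{q'}\circ\phi-f_q$ is constant.

On both the domain and the image of (3), both counters decode to zero. Since $0\notin S(q_0)$ and $0\in S(q_1)$, the last terms of the two functions are $\varepsilon^2$ and $\lambda^2\varepsilon^2(1+\delta)$. These are equal, so the solution is exact.

Both instances from Proposition 1 are thus incentivizable exactly when the two vertices are not connected. Lemma 3(a) gives part (b), and part (a) for $m=3$.

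For $m>3$, multiply all charts and domains by $[0,1]^{m-3}$ and let the links fix the new coordinates. An exact solution extends by adding their squares, and a weak solution restricts to the face where they vanish. ∎

**Remark.** Apply the construction to a machine that searches for a contradiction in ZFC set theory. The result is an instance with ten states and three questions that is incentivizable if and only if ZFC is consistent.

### 4.4 Proof of Theorem 2: Unbounded Stakes

We now make an infinite computation the cause of failure. Each increment will require steeper incentives for a fourth report $z$.

Given a program and a label $q_0$, use the charts
$$K_q=\{(y,z):y\in K,\ 0\le z\le\varepsilon\}.$$
Keep the links of Section 4.2. Zero tests fix $z$, and increments map $z$ to $z/4$.

Add a reference chart $K_{\mathrm{ref}}=[1,3]^2\times[0,2]^2$ with the same coordinates. It has four links to itself: the two maps of Example 2 acting on $1+\varepsilon$, and the same two acting on $1+z$. Finally, link $K_{q_0}$ to $K_{\mathrm{ref}}$ by the identity on $\{x_1,x_2\le1+\varepsilon\}$.

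Let $\mathcal C$ be the component of $(q_0,0)$, and write $|n|=n_1+n_2$. The following lemma is proved in Appendix A.

**Lemma 6.** *If $\mathcal C$ is finite, this system has an exact solution.*

Suppose instead that $\mathcal C$ is infinite and that a weak solution exists. By Lemma 2, the function $z\mapsto f_{\mathrm{ref}}(1,1,0,z)$ has curvature $c\,dz/(1+z)^2$ with $c>0$. The links acting on $1+\varepsilon$ give the same curvature to $z\mapsto f_{\mathrm{ref}}(1,1,\varepsilon,z)$ for every $\varepsilon$ in the dense set $\{\xi_j-1\}$.

Fix $T\ge1$ and choose such an $\varepsilon$ in $[2^{-T}/12,\,2^{-T}/6]$. By the identity link, $z\mapsto f_{q_0}(1,1,\varepsilon,z)$ has curvature at least $c\varepsilon/2$ on $[0,\varepsilon]$.

Since $\mathcal C$ is infinite, some path from $(q_0,0)$ reaches a vertex with $|n|=T$ without exceeding this value. To each vertex $(q,n)$ on the path, attach the segment
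$$\{(\xi_{n_1},\xi_{n_2},\varepsilon,z):0\le z\le4^{-|n|}\varepsilon\}\subset K_q .$$
By Lemma 4, a link matches each pair of consecutive segments. By (2), the curvature on the last segment is at least
$$4^Tc\varepsilon/2\ \ge\ 2^Tc/24.$$
For large $T$, this contradicts the Lipschitz bound.

By Proposition 1(a), the resulting instance with four questions and twelve states fails to be incentivizable exactly when $\mathcal C$ is infinite. Lemma 3(b) completes the proof. ∎

## 5. Supplemental Questions and Robustness

### 5.1 Proof of Theorem 3: Forcing the Supplemental Questions

We add a side bet under which eliciting one statistic requires asking a whole prescribed profile. Take an instance $(\Theta,A,u,X)$ with $m$ questions from the proof of Theorem 1(a). Let
$$\Theta'=\{1,\dots,m\}\times\{1,\dots,m+2\}.$$
The new states are $\Theta\times\Theta'$. Besides choosing $a\in A$, the subject either abstains, denoted $o$, or bets on one $\tau\in\Theta'$. Abstaining adds nothing to his payoff. Betting adds $\mathbf 1_\tau-\frac23\mathbf 1$, where $\mathbf 1_\tau$ indicates that the second coordinate of the state is $\tau$.

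Write $X^j(a)$ for row $j$ of $X(a)$. Define
$$Y(a,o)=X^1(a),\qquad Y(a,\tau)=X^j(a)\quad\text{for }\tau=(j,i).$$

If $X$ is incentivizable, add the side bet to its payment rule and rescale. Ask the same questions, reordered so that $Y$ comes first. This shows that $Y$ is $m$-incentivizable.

Conversely, let $X'$ be an incentivizable profile of $m$ questions with first row $Y$. Fix $a$ and $j$. Let $W$ be the span of $\mathbf 1$ and the rows of $X'(a,o)$, so that $\dim W\le m+1$. For each $\tau=(j,i)$, the actions $(a,o)$ and $(a,\tau)$ are adjacent. By (1),
$$X^j(a)=w_\tau+c_\tau\mathbf 1_\tau\qquad\text{for some }w_\tau\in W,\ c_\tau\in\mathbb R.$$
Suppose all $m+2$ coefficients $c_\tau$ are nonzero. Then $\mathbf 1$ and the $m+1$ differences $w_{(j,i)}-w_{(j,1)}$, $i\ge2$, are linearly independent elements of $W$. This is impossible, so some $c_\tau$ is zero and $X^j(a)\in W$.

Whenever $\dim X_a(\Delta)=m$, it follows that $W$ is spanned by $\mathbf 1$ and the rows of $X(a)$.

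Now restrict to beliefs under which the second coordinate is uniform and independent of the first. Abstaining is strictly optimal at these beliefs. Averaging $X'(a,o)$ and its payment rule over $\Theta'$ thus gives an incentivizable profile for the original task. It has the same fibers as $X_a$ whenever $\dim X_a(\Delta)=m$.

By the last claim of Proposition 1, the link system has a weak solution. By Section 4.3, it then has an exact one, and $X$ is incentivizable. So $Y$ is $m$-incentivizable if and only if $X$ is incentivizable, which is undecidable for these instances. ∎

### 5.2 Robust Incentivizability

CWZ call $X$ *robustly incentivizable* if there are invertible matrices $\mu(a)$ such that $X(a)+\mu(a)t$ is incentivizable for every $t\in\mathbb R^{m\times\Theta}$.

**Theorem 4.** *Take any finite task in which each action is uniquely optimal at some belief, and any $m$. Then $X$ is robustly incentivizable if and only if there are invertible $m\times m$ matrices $H(a)$ such that, for all adjacent $a,b$,*
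$$\text{each row of }H(b)X(b)-H(a)X(a)\text{ lies in }\operatorname{span}\{\mathbf 1,\ u(b)-u(a)\}.\tag{4}$$
*For rational data, this condition is decidable.*

*Proof.* Suppose $X$ is robustly incentivizable, and put $H(a)=\mu(a)^{-1}$. Invertible transformations preserve fibers, so the profile $H(\cdot)X(\cdot)+t$ is incentivizable for every $t$. Given adjacent $a,b$, take $t=-H(a)X(a)$. The questions after $a$ vanish, and (1) becomes (4).

Conversely, assume (4). If $P_a\cap P_b$ has codimension one, then $a$ and $b$ are adjacent. Otherwise a third action would be optimal on an open part of that facet. The three payoff vectors would be collinear, and the middle one would never be uniquely optimal.

Consider the piecewise constant, $\mathbb R^m$-valued differential form equal to $d(H(a)X_a)$ on $P_a$. By (4), its tangential parts agree across every common facet. It is therefore closed, as a distribution, on the interior of $\Delta$. By the Poincaré lemma, it is the differential of a Lipschitz map $\Psi:\Delta\to\mathbb R^m$. So $\Psi=H(a)X_a+c_a$ on $P_a$, for constants $c_a$.

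For any $t$, the function $p\mapsto\|\Psi(p)+tp\|^2$ now satisfies Lemma 1(a) for the profile $X(a)+H(a)^{-1}t$. Hence $X$ is robustly incentivizable.

Finally, linear programming finds the adjacent pairs, and (4) is a homogeneous linear system in $H$. Compute a basis of its solutions and check whether the polynomial $\prod_a\det H(a)$ vanishes identically on their span. ∎

### 5.3 Comparison with PS25 and CWZ

Condition (4) is the potential equation in Proposition 4 of CWZ, with their $\Gamma(a)$ equal to $H(a)^{-1}$. They derive it under a bound on cycle lengths, and turn it into joint alignment under independence assumptions. Theorem 4 shows that the equation itself characterizes robustness without either restriction.

The map $\Psi$ explains the difference between the two notions. Under robustness, all reports are relabelings of one continuous statistic, so every cycle returns a report to itself. Without robustness, cycles can move reports, as in Example 2. By Theorem 1, no checkable weakening of joint alignment captures exactly the profiles that this makes possible.

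The characterizations of PS25 concern one question in three classes of tasks, so they do not conflict with our results. We do not settle decidability for one or two questions in arbitrary tasks.

Our hard instances are built for the purpose, and after some actions their questions are redundant, as the model allows. The theorems limit general methods for exact nondistortion. They do not imply that any questionnaire now in use is hard to analyze, and they do not address approximate incentives.

## 6. Related Literature

The convex description of scoring rules for expectations is due to Savage (1971); see Abernethy and Frongillo (2012) for vector-valued expectations. Lambert, Pennock, and Shoham (2008) and Frongillo and Kash (2015) ask which properties of a belief can be elicited. Frongillo and Kash (2021) study how many reports are needed. As PS25 note, an action together with a report is a set-valued property. Theorem 1 thus also shows that elicitability is undecidable for set-valued properties whose graphs are finite unions of rational polytopes.

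In Rochet's (1987) characterization, an allocation rule that is not implementable always has a finite violating cycle. Theorem 2 rules out an algorithmically checkable counterpart for nondistortionary elicitation.

Simulations of machines by piecewise affine dynamics appear in Moore (1990), Koiran, Cosnard, and Garzon (1994), and Asarin, Maler, and Pnueli (1995). Monniaux (2026) proves undecidability for a different convex object, polyhedral invariants of programs. Our problem requires a strictly convex function that is compatible with the dynamics at every point, which is the purpose of Lemma 5.

Several ingredients are borrowed. Rational piecewise linear maps conjugate to irrational rotations appear in Boshernitzan (1993), and the multipliers $2$ and $2/3$ in Kari (1996). Ambainis and Watrous (2002) use an irrational rotation as a counter. The passage from halting to undirected connectivity follows Post (1947).

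## Appendix A. Proofs

### Proof of Lemma 1

*Sufficiency in (a).* Write $F=g_a\circ X_a+\ell_a$ on $P_a$. Since $F$ is Lipschitz on each $P_a$, it is Lipschitz on $\Delta$. For $r\in X_a(P_a)$, choose a subgradient $\gamma_{a,r}$ of $g_a$ at $r$, with norm at most the Lipschitz constant of $g_a$. Put
$$v_{a,r}(p)=g_a(r)+\gamma_{a,r}\cdot(X_a(p)-r)+\ell_a(p).$$
On $P_a$ we have $v_{a,r}\le F$, with equality exactly when $X_a(p)=r$.

The functions $v_{a,r}-F$ have a common Lipschitz constant $C_1$. Hoffman's bound gives $\operatorname{dist}(p,P_a)\le C_2(U(p)-u_a(p))$ on $\Delta$. So for $M>C_1C_2$,
$$v_{a,r}(p)+Mu_a(p)\le F(p)+MU(p),\tag{5}$$
with equality exactly when $p\in P_a$ and $r=X_a(p)$.

Let $V(r,a,\cdot)$ be the payoff vector whose expectation is the left side of (5). Give reports outside $X_a(P_a)$ a constant payoff below $\min(F+MU)$. These payments are bounded and can be rescaled into $[0,1]$.

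*Part (b).* Repeat this argument on the given polytope, with the cells as the sets $P_a$, with each $X_a$ the identity, and with $U=\sum_i|h_i|$. By (5), at each point $F+MU$ has an affine minorant that touches it only there. So it is strictly convex.

*Necessity in (a).* Let $F(p)=\max_{r,a}\mathbb E_pV(r,a,\theta)$, which is convex and Lipschitz. Fix $a$, and write $V_p=V(X_a(p),a,\cdot)$.

Take interior points $p,p'$ of $P_a$ and a direction $w$ in the belief space along which $X_a$ is constant. Scale $w$ so that $[p,p']\pm w\subset P_a$, and put $p_j=p+\frac jk(p'-p)$. The vector $V_{p_{j+1}}$ is optimal at $p_{j+1}\pm w$, and $V_{p_j}$ is optimal at $p_j$. Hence
$$(V_{p_{j+1}}-V_{p_j})\cdot\Big(\frac{p'-p}{k}\pm w\Big)\ge0 .$$
Sum over $j$ and let $k\to\infty$. This gives $V_{p'}\cdot w=V_p\cdot w$.

Fix an interior point $p^0$ and put $\ell(p)=V_{p^0}\cdot p$. Then $F-\ell$ is constant on the fibers of $X_a$ in the interior of $P_a$. By shrinking any two points toward $p^0$ and using continuity, the same holds on $P_a$. So $F=g\circ X_a+\ell$ for some $g$.

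If two beliefs have different reports, the report of a belief strictly between them is optimal at neither. Thus $g$ is strictly convex. By Hoffman's bound, any $r,r'\in X_a(P_a)$ have preimages in $P_a$ at distance $O(\|r-r'\|)$. Thus $g$ is Lipschitz. ∎

### Proof of Lemma 3

A counter program can represent each instruction listed in Appendix B. A decrement is an increment with its labels exchanged. A test for positivity is a decrement followed by an increment, through a new label. An idle step is the same pair in the other order.

(a) Take a deterministic machine started at $(q_0,0)$. Modify it to empty both counters and enter a final label $q_1$ when it halts. Each configuration has at most one successor, and $(q_1,0)$ has none. So the property of eventually reaching $(q_1,0)$ is preserved by steps in either direction.

The two vertices are therefore connected exactly when the machine halts. Halting is enumerable and undecidable, so its complement is not enumerable.

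(b) Finiteness of a component is enumerable, by exploring the graph. It suffices to show that it is undecidable.

Take a reversible machine with initial configuration $(q,k)$. We first remove any step into this configuration. Redirect all instructions entering $q$ to a new label $q'$. Then join $(q',n)$ to $(q,n)$ exactly when $n\ne k$, using one chain of new labels for each condition $n_i=j$ with $j<k_i$, and one for each condition $n_i>k_i$.

A chain of the first kind decrements $j$ times, tests for zero, and increments $j$ times. A chain of the second kind decrements and then increments $k_i+1$ times. Finally, add a chain of increments leading from $(q_0,0)$ to $(q,k)$, where $q_0$ is a new label. If $k=0$, take $q_0=q$.

Each machine configuration has at most one successor and one predecessor, and $(q,k)$ now has no predecessor. So the component of $(q_0,0)$ consists of the configurations on the run from $(q,k)$, with a bounded number of auxiliary vertices for each.

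If this component is infinite, the machine does not halt. If it is finite, the run halts or repeats, and simulation tells which. Deciding finiteness would thus decide halting for reversible machines. ∎

### Proof of Lemma 6

Put
$$B(y)=-\log x_1-\log x_2-\log(1+\varepsilon),\qquad\psi(z)=z-\log(1+z).$$
We will choose a constant $M$ and a smooth positive function $\eta$ on $(0,1/10]$. Let $v_{q,n}=\rho_n$ if $(q,n)\in\mathcal C$, and $v_{q,n}=\eta(\varepsilon)\rho_n$ otherwise. Define
$$f_{\mathrm{ref}}=MB(y)+\psi(z),\qquad f_q=MB(y)+\sum_nv_{q,n}(y)^2\,\psi(4^{|n|}z),$$
where the sum is taken to be zero at $\varepsilon=0$.

*The link equations.* By Lemma 5(ii) and (iii), the sum is preserved by instruction links. For an increment, the division of $z$ by $4$ offsets the increase in $|n|$. On the link into $K_{\mathrm{ref}}$, the sum equals $\psi(z)$, since $\rho_0=1$ and $(q_0,0)\in\mathcal C$. Every link changes $B$ by a constant, and the links within $K_{\mathrm{ref}}$ change $\psi$ by an affine function. So all differences are affine.

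The function $f_{\mathrm{ref}}$ is Lipschitz and strictly convex. It remains to show the same for $f_q$.

*One term of the sum.* Write a term as $v(y)^2\chi(z)$, where $\chi(z)=\psi(\Lambda z)$ and $\Lambda=4^{|n|}$. Direct calculation gives
$$0\le\chi\le\Lambda^2z^2/2,\qquad 0\le\chi'\le\Lambda,\qquad \chi''>0,\qquad(\chi')^2/\chi''=\Lambda^2z^2 .$$
Take a direction $(\dot y,\dot z)$, and let $\dot v,\ddot v$ be the first two derivatives of $v$ in that direction. The second derivative of the term is
$$v^2\chi''\dot z^2+4v\dot v\chi'\dot z+2(\dot v^2+v\ddot v)\chi .$$
Completing the square and using $z\le\varepsilon$, we find that it is at least
$$\tfrac12v^2\chi''\dot z^2-\Lambda^2\varepsilon^2\big(8\dot v^2+|v\ddot v|\big).\tag{6}$$

*Terms in $\mathcal C$.* There are finitely many. By Lemma 5(iv), the quantities subtracted in (6) add up to at most $C_3\|\dot y\|^2$ for some constant $C_3$. These terms have bounded gradients and tend to zero as $\varepsilon\to0$.

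*Terms outside $\mathcal C$.* On each range $\varepsilon\in[2^{-k-1},2^{-k+1}]$, only finitely many are nonzero. Their total value, total gradient, and total subtracted quantity in (6) per unit of $\|\dot y\|^2$ are each bounded there by
$$E_k\,(|\eta|+|\eta'|+|\eta''|)^2,$$
where $E_k$ does not depend on $\eta$.

Take a smooth function $\zeta\ge0$ that is positive exactly on $(1/2,2)$, and put $\eta(\varepsilon)=\sum_{k\ge0}c_k\zeta(2^k\varepsilon)$. Each summand affects only finitely many ranges. We can therefore choose the $c_k>0$ so small that all these bounds are at most $\varepsilon$.

*Conclusion.* Each $f_q$ is continuous and Lipschitz. Since $\nabla^2B\succeq I/9$, the choice $M=9(C_3+2)$ makes its second derivative at least
$$\|\dot y\|^2+\tfrac12\sum_nv_{q,n}^2\,16^{|n|}\psi''(4^{|n|}z)\,\dot z^2$$
wherever $\varepsilon>0$. This is positive in every nonzero direction, because the $\rho_n$ sum to one and $\eta>0$.

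So $f_q$ is strictly convex on every segment not contained in $\{\varepsilon=0\}$. On that face, $z=0$ and $f_q=MB$, which is strictly convex as well. ∎

## Appendix B. Supplemental Results in Geometry and Computation

We use the following published results.

**Hoffman's bound** (Hoffman, 1952). For each matrix $E$ there is a constant $c$ such that
$$\operatorname{dist}(x,\{y:Ey\le b\})\le c\,\|(Ex-b)_+\|$$
for all $x$, whenever the system $Ey\le b$ is feasible.

**Gluing theorem** (Brown, 2006, Section 7.5). Suppose each of two spaces is formed by attaching a finite complex to a base along a subcomplex. Compatible homotopy equivalences between the bases, the attached complexes, and the subcomplexes induce a homotopy equivalence between the two spaces.

**Relative simplicial approximation** (Zeeman, 1964). Let $f$ be a continuous map between finite simplicial complexes that is simplicial on a subcomplex. After finitely many barycentric subdivisions of the domain that leave this subcomplex undivided, there is a simplicial map that agrees with $f$ on the subcomplex.

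**Two-counter machines** (Minsky, 1967; Morita, 1996). Consider machines with finitely many labels and two nonnegative integer counters. An instruction changes the label and either tests a counter for zero, tests it for positivity, increments it, decrements it if it is positive, or does nothing. A machine is *deterministic* if each configuration has at most one successor. It is *reversible* if, in addition, each configuration has at most one predecessor. Halting is undecidable for deterministic machines started with empty counters, and for reversible machines started from a given configuration.
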